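\documentclass[11pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amsthm,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\epsilon}
\newcommand{\vol}{\mathrm{vol}}
\newcommand{\SBM}{\mathrm{SBM}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\I}{\mathcal{I}}

\begin{document}

\title{ReLU Graph Convolutional Networks Distinguish All Uniformly Positive Graphons: A Dichotomy for the Critical Noise Level}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Graph convolutional networks (GCNs) map graphs to vectors. Magner, Baranwal and Hero showed that deep, norm-constrained GCNs with smooth activations give nearly equal vectors for graphons with the same degree profile, and asked whether other nonlinearities can separate arbitrary graphons. For every pair of graphons bounded away from zero, we determine the exponent of the largest output noise under which a norm-constrained GCN with a Lipschitz activation can tell their $n$-vertex samples apart. Only two exponents occur. If some bipartite graph has different densities in the two graphons, consistent testing is possible exactly when the noise is $o(1)$. For every other pair at positive cut distance, it is impossible at noise $\Omega(n^{-1/2})$, whatever the depth, and possible at noise $n^{-1/2-\gamma}$ for every $\gamma>0$. One untrained ReLU architecture of logarithmic depth attains both exponents. The main step is to show that sampling fluctuations break the symmetries of the random walk's spectral embedding that conceal the signs of its eigenvalues.
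\end{abstract}

\section{Introduction}

Many classification problems have graphs as inputs, and a common first step is to turn each graph into a vector. A graph convolutional network (GCN)~\cite{KW} does so by alternating neighborhood averages, linear maps and a nonlinearity, and then averaging over the vertices. One way to measure what this vector retains is to draw the graph from one of two random models and ask how accurately the vector must be known to identify the model. We answer this question, at the level of exponents, for every pair of graphons bounded away from zero.

\subsection{Prior Work}

The problem is due to Magner, Baranwal and Hero~\cite{MBH,MBH2}. Their main theorem concerns $C^2$ activations, norm-constrained weights and depth at least a constant times $\log n$. When two graphons have the same normalized degree profile, it bounds the distance between coupled embeddings by $O(n^{-3/2+c})$ in the maximum norm, for any small $c>0$. They derive error lower bounds for auxiliary sequences of models that converge to the graphons, and give a positive result for different degree profiles. Their negative results do not cover ReLU, and they ask whether more general nonlinearities can distinguish all well-separated graphons.

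Convergence of fixed networks to continuous limits is studied in~\cite{KBV20,MLLK,CKTV}, and loss of information with depth in~\cite{OS}. The closest positive results are those of Keriven, Bietti and Vaiter~\cite{KBV21}. They use one-hot node identifiers to overcome the degree obstruction, an idea that we also use. Their networks have polynomial graph filters and no output noise, and they prove universality on particular families, including most block models and certain radial kernels. Without norm constraints, random features give universality on graphs of bounded size~\cite{ACGL}; see~\cite{NBVMW} for expressivity across sizes.

For finite graphs, the relation between bipartite homomorphism counts and the bipartite double cover is classical~\cite{L71,Dvorak}. Spectral fluctuations of random kernel matrices and graphs are studied in~\cite{KG,TP,CH}, and our Lemma~\ref{lem:clt} is a perturbation calculation in that tradition. We also borrow the dyadic decoupling of Bousquet, Klochkov and Zhivotovskiy~\cite{BKZ}, which builds on work of Feldman and Vondr\'ak, the annihilating polynomials of Prony's method, and the covering argument of Bulinskaya's lemma.

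\subsection{Our Contributions}

Theorem~\ref{thm:conv} is a convergence theorem for all $1$-Lipschitz activations vanishing at zero and all depths, with rate $n^{-3/2}\sqrt{\log n}$. In this generality, equality of degree profiles must be replaced by the stronger condition that all bipartite homomorphism densities agree. Theorem~\ref{thm:lower} gives error lower bounds for samples from the graphons themselves.

Our main result, Theorem~\ref{thm:main}, matches these bounds in the exponent for each individual pair. It assumes no continuity, finite rank or genericity. In particular, at the noise level $\Theta(1/n)$ considered in~\cite{MBH}, a single ReLU architecture distinguishes all pairs at positive cut distance. This answers the question of~\cite{MBH} within its own model. Theorem~\ref{thm:sbm} classifies the block models proposed there as hard instances.

\subsubsection{Relation between the lower and upper bounds}
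Consider two blocks of equal measure, with density $p$ inside and $q$ across. Exchanging $p$ and $q$ reverses the sign of the second eigenvalue of the random walk. Every GCN layer takes exactly one step of the walk, so the exchange amounts to swapping the blocks in alternate layers, and the limiting network cannot detect it. In a sample, however, the block proportions differ by order $n^{-1/2}$. An observer with finer precision can see whether a signal stays in the larger block or alternates.

For a general graphon the symmetry group may be infinite. Moreover, the eigenvectors move with the sample, and their motion could cancel the imbalance. Lemma~\ref{lem:asym} shows that the cancellation is never complete.

\section{Notation and Model}

\subsection{Graph Convolutional Networks}

Let $G$ be a graph on $[n]$ with adjacency matrix $A$ and degrees $d_i$. Put $\hat A_{ij}=A_{ij}/d_i$, with $0/0=0$. A GCN of depth $K$ is specified by an activation $\sigma$ and by $n\times n$ matrices $M^{(0)},\Theta^{(0)},\dots,\Theta^{(K-1)}$ that do not depend on $G$. It computes
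\[
M^{(l)}=\sigma\big(\hat A M^{(l-1)}\Theta^{(l-1)}\big),\qquad
\hat H=\tfrac1n\mathbf 1^TM^{(K)} .
\]
We write $\|M\|_1$ for the largest $\ell_1$ norm of a column of $M$. This is the norm $\|M^T\|_{op,\infty}$ of~\cite{MBH}.

\subsection{Graphons}

Fix $\ell\in(0,1)$. As in~\cite{MBH}, our graphons are symmetric measurable functions $W:[0,1]^2\to[\ell,1]$. A sample $G\sim W$ has independent uniform labels $x_1,\dots,x_n$ and, given these, independent edges with probabilities $W(x_i,x_j)$. Set
\[
d_W(x)=\int W(x,y)\,dy,\qquad D=\int d_W,\qquad f=d_W/D .
\]
The density of a finite simple graph $Q$ is $t(Q,W)=\mathbb E\prod_{ij\in E(Q)}W(x_i,x_j)$.

We use the uniqueness theorem for $[0,1]$-valued graphons~\cite{BCL,Lbook}. It states that three conditions are equivalent: the cut distance between $W_0$ and $W_1$ is zero; all their densities agree; and $W_0(\varphi_0x,\varphi_0y)=W_1(\varphi_1x,\varphi_1y)$ almost everywhere for some measure-preserving maps $\varphi_0,\varphi_1$.

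\subsection{Main Hypothesis Testing Problem}

Let $B$ be a fair bit and let $G\sim W_B$. The observer receives $\hat H$ with independent noise, uniform on $[-\eps,\eps]$, added to each coordinate. Both $\eps>0$ and the network may depend on $n$. We write $P_e$ for the least error probability of a test for $B$.

\section{Main Results}

Fix a constant $C>0$.

\begin{definition}[Admissible networks]
A GCN is \emph{admissible} if $\sigma$ is $1$-Lipschitz, $\sigma(0)=0$, and $\|M^{(0)}\|_1\prod_j\|\Theta^{(j)}\|_1\le C$.
\end{definition}

In~\cite{MBH}, $\sum_j\|\Theta^{(j)}\|_1$ is also bounded. Our lower bounds do not need this. The networks we construct can be made to satisfy it, since homogeneity of ReLU allows scalar factors to be moved from the weights into $M^{(0)}$.

\begin{definition}[Bipartite equivalence]
Two graphons are \emph{bipartite-equivalent} if $t(Q,W_0)=t(Q,W_1)$ for every bipartite graph $Q$.
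\end{definition}

\begin{theorem}[Convergence of embeddings at every depth]\label{thm:conv}
Let $W_0,W_1$ be bipartite-equivalent. There are a coupling of their samples and an event $\mathcal E$ of probability $1-e^{-\Omega(n)}$ such that, for every admissible GCN of any depth $K\ge1$, every coordinate $c$ and every $p\ge1$,
\[
\big\|1_{\mathcal E}(\hat H^{(0)}_c-\hat H^{(1)}_c)\big\|_{L^p}\le C_1\sqrt p\,n^{-3/2},\qquad C_1=C_1(\ell,C).
\]
Consequently $\|\hat H^{(0)}-\hat H^{(1)}\|_\infty=O(n^{-3/2}\sqrt{\log n})$ with probability $1-O(1/n)$.
\end{theorem}

\begin{theorem}[Error lower bounds]\label{thm:lower}
There is $C_2=C_2(\ell,C)$ such that every sequence of admissible GCNs satisfies
\begin{enumerate}
\item[(a)] $P_e\ge\frac12\exp(-C_2/\eps)-o(1)$ for every pair of graphons;
\item[(b)] $P_e\ge\frac12\exp\big(-C_2/(\eps\sqrt n)\big)-o(1)$ for every bipartite-equivalent pair.
\end{enumerate}
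\end{theorem}

\begin{theorem}[Distinguishability of all pairs]\label{thm:main}
Fix depths $K(n)\ge5\ell^{-2}\log n$ and noise levels $\eps(n)\to0$. There is a sequence of admissible ReLU GCNs of these depths, not depending on the graphons, for which $P_e\to0$ in each of the following cases:
\begin{enumerate}
\item[(a)] $W_0,W_1$ are not bipartite-equivalent;
\item[(b)] $W_0,W_1$ have positive cut distance and $\eps\le n^{-1/2-\gamma}$ for some fixed $\gamma>0$.
\end{enumerate}
\end{theorem}

\begin{remark}
For pairs at positive cut distance, these results give the following dichotomy.
\begin{center}
\begin{tabular}{l|c|c|c}
 & $P_e\to0$ attainable & $\liminf P_e>0$ & $P_e\to1/2$\\\hline
not bipartite-equivalent & $\eps=o(1)$ & $\eps=\Omega(1)$ & $\eps\to\infty$\\
bipartite-equivalent & $\eps\le n^{-1/2-\gamma}$ & $\eps=\Omega(n^{-1/2})$ & $\eps\sqrt n\to\infty$
\end{tabular}
\end{center}
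Since Theorem~\ref{thm:lower}(b) is deduced from the conclusion of Theorem~\ref{thm:conv}, that conclusion holds only for bipartite-equivalent pairs. For the same reason, its exponent $3/2$ cannot be increased for any pair at positive cut distance.
\end{remark}

Finally, let $\SBM(p_1,p_2,q)$ be the graphon with two blocks of measures $k_1$ and $k_2=1-k_1$, internal densities $p_1,p_2$ and cross density $q$. The hard family of~\cite{MBH} consists of the positive parameter triples on a line $P_*+\tau(1/k_1,\,k_1/k_2^2,\,-1/k_2)$.

\begin{theorem}\label{thm:sbm}
Two distinct members of this family are bipartite-equivalent if and only if $k_1=1/2$ and they have the form $\SBM(p,p,q)$ and $\SBM(q,q,p)$. All other pairs in the family are therefore distinguishable by deep ReLU GCNs whenever $\eps\to0$.
\end{theorem}

\section{Proofs}

\subsection{Preliminaries}

Put $\vol=\sum_id_i$ and $\hat\pi_i=d_i/\vol$. Let $\G$ be the event that all degrees are at least $\ell n/2$ and any two vertices have at least $\ell^2n/2$ common neighbors. By Hoeffding's inequality, $\G$ has probability $1-e^{-\Omega(n)}$. On $\G$ we have $\ell/2\le n\hat\pi_i\le2/\ell$ and $\hat A_{ij}\le2/(\ell n)$. The matrix $\hat A$ is self-adjoint on $L^2(\hat\pi)$ and maps $L^2(\hat\pi)$ to $L^\infty$ with norm $O(1)$. Any two of its rows overlap in mass at least $\ell^2/2$, so it contracts oscillation (maximum minus minimum) by the factor $1-\ell^2/2$.

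The limiting objects are $\pi(dx)=f(x)\,dx$ and
\[
Ph(x)=\frac{\int W(x,y)h(y)\,dy}{d_W(x)}=\int q(x,y)h(y)\,\pi(dy),\qquad q(x,y)=\frac{W(x,y)}{Df(x)f(y)} .
\]
The kernel $q$ is symmetric and bounded. Thus $P$ is compact and self-adjoint on $L^2(\pi)$, and its eigenfunctions with nonzero eigenvalue are bounded. Since $W/d_W\ge\ell$, it contracts oscillation by the factor $1-\ell$. In particular $I+P$ is invertible.

\begin{lemma}\label{lem:cover}
If $W_0,W_1$ are bipartite-equivalent, there are probability spaces $\mathcal X,\mathcal X'$ and measure-preserving maps $\varphi_b:\mathcal X\to[0,1]$, $\varphi'_b:\mathcal X'\to[0,1]$ with
$W_0(\varphi_0\omega,\varphi_0'\omega')=W_1(\varphi_1\omega,\varphi_1'\omega')$
almost everywhere. The two graphons have the same $D$, and their operators $P$ have the same nonzero singular values, with multiplicity.
\end{lemma}

\begin{proof}
On $[0,1]\times\{0,1\}$ define the double cover $\tilde W((x,i),(y,j))=W(x,y)1_{i\ne j}$. For connected $Q$, the density $t(Q,\tilde W)$ is $2^{1-|V(Q)|}t(Q,W)$ if $Q$ is bipartite, and zero otherwise. By the uniqueness theorem, the two covers have a common pullback. Since $W_b\ge\ell$, its support determines its two sides up to exchange, and exchanging sides preserves $\tilde W_b$. Take $\mathcal X,\mathcal X'$ to be these sides with normalized measure.

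Integration shows that $D$ and the pullbacks of $d_W$, $\pi$ and $q$ agree. Pulling back a kernel does not change its nonzero singular values.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:conv}}

Let $m_l=\|M^{(0)}\|_1\prod_{j<l}\|\Theta^{(j)}\|_1$. We may assume $m_K>0$. Put $X^{(l)}=nM^{(l)}/m_l$ and $M=M^{(0)}/m_0$, and normalize each weight matrix to have norm one. Then $X^{(l)}=L_l(\hat AX^{(l-1)})$, where $L_l$ acts on rows, $L_l(0)=0$, and
\begin{equation}\label{eq:lip}
|L_l(v)_c-L_l(v')_c|\le\sum_{c'}|\Theta^{(l-1)}_{c'c}|\,|v_{c'}-v'_{c'}| .
\end{equation}
On $\G$ the entries of $X^{(l)}$, $l\ge1$, are bounded by $2/\ell$, so
\begin{equation}\label{eq:size}
\|\hat H\|_\infty\le2C/(\ell n).
\end{equation}

\emph{The limiting network.} Write $M_m$ for row $m$ of $M$. Given the labels, define
\[
h_1(y)=\mathbb E_\xi\,L_1\Big(d_W(y)^{-1}\sum_m\xi_mM_m\Big),\qquad h_{l+1}=L_{l+1}(Ph_l),\qquad \bar H=\frac{m_K}{n}\int h_K(y)\,dy,
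\]
where the $\xi_m$ are independent Bernoulli variables with means $W(y,x_m)$. Each coordinate of $h_l$ has oscillation $O(\theta_l)$, where $\theta_l=(1-\ell)^{l-1}$. Set
\[
Y^{(1)}_j=L_1\Big(d_W(x_j)^{-1}\sum_mA_{jm}M_m\Big),\qquad Y^{(l)}_j=h_l(x_j)\quad(l\ge2).
\]
For a random matrix $V$, let $\|V\|_*=\max_c\|1_\G\sum_i\hat\pi_i|V_{ic}|\|_{L^p}$. Both $\hat A$ and $L_l$ are $1$-Lipschitz for this seminorm. Concentration of degrees gives $\|X^{(1)}-Y^{(1)}\|_*=O(\sqrt{p/n})$. We claim that
\begin{equation}\label{eq:local}
\big\|\hat AY^{(l)}-(Ph_l(x_i))_i\big\|_*=O(\sqrt{p\theta_l/n}),
\end{equation}
with a constant depending only on $\ell$.

\emph{Decoupling.} Fix $l$, a column $c$ and a vertex $i$. A superscript $S\subseteq[n]$ means that the rows of $M$ indexed by $S$ have been set to zero. Put
\[
Z_j^S=A_{ij}\big(Y_j^{(l),S}-Ph_l^S(x_i)\big)_c .
\]
The $(i,c)$ entry in~\eqref{eq:local} is $d_i^{-1}\sum_{j\ne i}Z_j^\emptyset$. Let $\mu$ be column $c$ of $|M||\Theta^{(0)}|\cdots|\Theta^{(l-1)}|$, with absolute values taken entrywise. It is a measure on $[n]$ of mass at most one. We have $Z_j^{[n]}=0$ and, by~\eqref{eq:lip},
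\[
|Z_j^S-Z_j^{S'}|=O\big(\min\{\theta_l,\mu(S'\setminus S)\}\big)\qquad(S\subseteq S').
\]

Let $T\subseteq[n]\setminus\{i\}$ and condition on $(x_m)_{m\notin T}$. The tuples $(x_j,(A_{jm})_{m\notin T})$, $j\in T$, are then independent. For $S\supseteq T\cup\{i\}$, the variable $Z_j^S$ is a function of the $j$th tuple. It is centered: given also $x_j$, the edge $A_{ij}$ is independent of $Y_j^{(l),S}$, whose mean is $h_l^S(x_j)$, and
$\int W(x_i,y)(h_l^S(y)-Ph_l^S(x_i))\,dy=0$.

Halve $[n]\setminus\{i\}$ repeatedly down to singletons. Level $r$ has at most $2^r$ cells, each of size at most $2^{1-r}n$. Let $S_r(j)$ be the cell containing $j$, together with $i$. Then
\[
Z_j^\emptyset=\big(Z_j^\emptyset-Z_j^{\{i,j\}}\big)+\sum_{r\ge1}\big(Z_j^{S_r(j)}-Z_j^{S_{r-1}(j)}\big).
\]
Sum the $r$th increment over a cell $T$ with sibling $T'$, which may be empty. By the conditional Hoeffding inequality, the result has $L^p$ norm $O(\sqrt{p|T|}\min\{\theta_l,\mu(T')\})$. Summing over cells and levels gives
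\[
O\Big(\sqrt{pn}\sum_r2^{-r/2}\min\{2^r\theta_l,1\}\Big)=O(\sqrt{pn\theta_l}).
\]
The first terms contribute $O\big(\sum_j\sqrt{\theta_l(\mu_i+\mu_j)}\big)$. By Jensen's inequality, the average of this over $i$ is $O(\sqrt{n\theta_l})$. This proves~\eqref{eq:local}.

Since $\sum_l\sqrt{\theta_l}<\infty$, we obtain $\|X^{(K)}-Y^{(K)}\|_*=O(\sqrt{p/n})$ uniformly in $K$. Repeat the decoupling with no distinguished vertex, with $1$ in place of $A_{ij}$, and with $\int h_K$ in place of $Ph_l(x_i)$. This bounds each coordinate of $n^{-1}\sum_jY_j^{(K)}-\int h_K$ by $O(\sqrt{p/n})$ in $L^p$. Hence
\[
\|1_\G(\hat H_c-\bar H_c)\|_{L^p}=O(C\sqrt p\,n^{-3/2}).
\]

\emph{The coupling.} In Lemma~\ref{lem:cover}, draw independent points $\omega'_j\in\mathcal X'$ and use the labels $\varphi'_b(\omega'_j)$ for sample $b$. By induction, the two versions of $h_l$ have equal pullbacks to $\mathcal X$ for odd $l$, and to $\mathcal X'$ for even $l$. Thus $\bar H^{(0)}=\bar H^{(1)}$ almost surely. Let $\mathcal E$ be the event that both samples satisfy $\G$. The maximum-norm bound follows from Markov's inequality with $p=2\log n$ and a union bound. \qed

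\subsection{Proof of Theorem~\ref{thm:lower}}

Both bounds are vacuous for $\eps\le n^{-3/4}$, so assume otherwise. Couple the samples and put $\Delta=\hat H^{(0)}-\hat H^{(1)}$. When both satisfy $\G$ and $n$ is large, \eqref{eq:size} gives $\|\Delta\|_\infty\le\eps$. The two noisy outputs can then be coupled to agree with probability
\[
\prod_c\Big(1-\frac{|\Delta_c|}{2\eps}\Big)\ge\exp\Big(-\frac1\eps\sum_c|\Delta_c|\Big).
\]
The error $P_e$ is at least half the probability of agreement. Part (a) follows from~\eqref{eq:size}. Part (b) follows from Jensen's inequality and Theorem~\ref{thm:conv} with $p=1$. \qed

\subsection{The Network and the Proof of Theorem~\ref{thm:main}(a)}

Regard $\R^s$ as a subspace of $\R^n$ by padding with zeros. The \emph{statistics of level $s$} are
\[
N(a,T)=\frac n\vol\sum_iA_{ia}\prod_{b\in T}(1-A_{ib}),\qquad
S_{k,r}(c)=\sum_i\hat\pi_i\,(n\hat A^kc)_i^r .
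\]
Here $a\in[s]$, $T\subseteq[s]\setminus\{a\}$, $r\in[s]$, $c\in\{0,\dots,s\}^s$, and $k=2\lceil(\log n)/m\rceil+j$ with $m\in[s]$ and $0\le j\le s$. Their number is bounded in terms of $s$, and each level contains the previous ones.

\begin{lemma}\label{lem:net}
For each $s$ there is a constant $C_s'$ such that, for large $n$ and any $K\ge5\ell^{-2}\log n$, some admissible ReLU GCN of depth $K$ has the following property. For every graph satisfying $\G$, all statistics of level $s$ can be estimated from the noisy output within $C_s'(\eps+1/n)$, with probability at least $1-1/s$.
\end{lemma}

\begin{proof}
Start with the columns $e_1,\dots,e_s,\mathbf 1/n$, and set the others to zero. A nonnegative column carried forward with weight one is simply multiplied by $\hat A$, which preserves its $\hat\pi$-mean. We carry all columns forward until the last layer.

In the first layer, create the columns $\big(\hat A(e_a-\sum_{b\in T}e_b)\big)_+$. Their $\hat\pi$-means are $N(a,T)/n$.

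The entries of $n\hat A^kc$ lie in $[0,2s^2/\ell]$. Linear interpolation on $\lceil\sqrt n\rceil$ equal subintervals approximates $z^r$ there within $O_s(1/n)$. The interpolant has the form $\sum_j\alpha_j(z-t_j)_+$, with $\alpha_j\ge0$ and $\sum_j\alpha_j=O_s(1)$. In layer $k$, create the columns $(\hat A^kc-t_j\mathbf 1/n)_+$, and in the last layer combine them with the weights $\alpha_j$.

This uses $O_s(\sqrt n)\le n$ columns. Multiplying the newly created columns by positive constants depending on $s$ and $\ell$ makes every weight matrix have norm at most one. Multiplying $M^{(0)}$ by $C$ then makes the network admissible. At least $2\ell^{-2}\log n$ layers follow the largest $k$, and they reduce oscillations by a factor of at least $n$. Each statistic $S$ is therefore represented by an output $b_S(S+O_s(1/n))/n$, with a known constant $b_S>0$.

In the last layer, copy each such output into $\Omega_s(n)$ coordinates. Estimate it by the largest noisy copy minus $\eps$. The error exceeds $2\eps u/n$ with probability at most $e^{-\Omega_s(u)}$. Take $u$ large in terms of $s$ and apply a union bound.
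\end{proof}

For Theorem~\ref{thm:main} we use this network with $s=s(n)\to\infty$ so slowly that the lemma applies and $C_s'\le\min\{\log n,(\eps+1/n)^{-1/2}\}$ for large $n$. With probability $1-o(1)$, the statistics of any fixed level are then known within an error that is both $o(1)$ and at most $(\eps+1/n)\log n$.

To prove (a), use inclusion--exclusion on the $N(a,T)$. For each fixed nonempty set $T$ of vertices, this gives a consistent estimate of
\[
\kappa(T)=D^{-1}\int\prod_{a\in T}W(y,x_a)\,dy .
\]
Let $Q$ be bipartite, with sides $[v]$ and $U$ and no isolated vertices. The product of $\kappa(T)$ over the neighborhoods $T$ of the vertices of $U$ is bounded and has mean $t(Q,W)/D^{|U|}$. Suppose these means differ for $W_0$ and $W_1$. Averaging over $m$ disjoint groups of $v$ vertices and using Chebyshev's inequality gives $\limsup P_e=O(1/m)$ for every $m$. Hence $P_e\to0$.

Suppose instead that all these means agree. Taking $Q$ to be a star whose center is the only vertex of $U$ shows that the moments $\int d_W^{v-1}\,d\pi$ agree. Thus $d_W$ has the same law under $\pi$ for both graphons, and so $1/D=\int d_W^{-1}\,d\pi$ agrees. The graphons are then bipartite-equivalent. \qed

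\subsection{Fluctuations of the Spectral Embedding}

List the nonzero eigenvalues $\lambda_j$ of $P$ by decreasing modulus, with orthonormal eigenfunctions $\phi_j$. A \emph{band} $\beta$ is a maximal set of indices with a common modulus $\theta>0$. It is finite. Put
\[
\Phi=(\phi_j)_{j\in\beta},\qquad \nu=\Phi_*\pi,\qquad J=\mathrm{diag}(\mathrm{sign}\,\lambda_j)_{j\in\beta},\qquad w_a=f(x_a)\Phi(x_a).
\]
We add a subscript $\beta$ when several bands are involved. Call a polynomial $F$ on $\R^\beta$ \emph{neutral} if $\nu(z_k\partial_jF)=0$ for all $j,k\in\beta$.

Let $R_j$ be zero on $\ker(\lambda_j-P)$ and the inverse of $\lambda_j-P$ on its orthogonal complement. Since $\lambda_j$ is nonzero and isolated in the spectrum,
\begin{equation}\label{eq:res}
R_j=\lambda_j^{-1}I+T_jP
\end{equation}
for a bounded operator $T_j$ commuting with $P$. In particular $R_j$ preserves boundedness. For $F\in C^1(\R^\beta)$ define
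\begin{equation}\label{eq:infl}
h_j=R_j[\partial_jF(\Phi)],\qquad
\I F=(I+P)F(\Phi)+\sum_{j\in\beta}\big(\phi_jPh_j-\lambda_jP(\phi_jh_j)\big).
\end{equation}

\begin{lemma}\label{lem:clt}
List the eigenvalues $\hat\lambda_j$ of $\hat A$ by decreasing modulus. Then $|\hat\lambda_j|\to|\lambda_j|$ in probability for each $j$, where $\lambda_j=0$ beyond the rank of $P$. With probability $1-o(1)$, the span of the eigenvectors indexed by $\beta$ has an $L^2(\hat\pi)$-orthonormal basis $\hat\Phi=(\hat\phi_j)_{j\in\beta}$ with the following properties.
\begin{enumerate}
\item[(i)] The matrix of $\hat A$ in this basis is $\hat\Lambda=\theta J+O_P(n^{-1/2})$.
\item[(ii)] For each fixed $a$, $\hat w_a:=n\hat\pi_a\hat\Phi(a)\to w_a$ in probability.
\item[(iii)] Put $\hat\nu=\hat\Phi_*\hat\pi$. The variables $\zeta_n(F)=\sqrt n(\hat\nu(F)-\nu(F))$ converge in law, jointly over polynomials and bands, to a centered Gaussian family $\zeta(F)$ that is linear in $F$. If $F$ is neutral and $\nu(F)=0$, then $\mathrm{Var}\,\zeta(F)=\int(f\,\I F)^2dx$.
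\end{enumerate}
\end{lemma}

\begin{proof}
Identify a bounded function $h$ with the vector $(h(x_i))_i$, and use the norm and inner product of $L^2(\hat\pi)$. Given $x_i$, the terms $A_{ij}(h(x_j)-Ph(x_i))$ are independent and centered. Hence
\begin{equation}\label{eq:approx}
\|\hat Ah-Ph\|=O_P(n^{-1/2}).
\end{equation}
If $k(x,y)$ is bounded and $\iint Wk=0$, the Hoeffding decomposition gives
\begin{equation}\label{eq:ustat}
\frac1\vol\sum_{i,j}A_{ij}k(x_i,x_j)=\frac1{nD}\sum_i\int W(x_i,y)\big(k(x_i,y)+k(y,x_i)\big)dy+O_P(1/n).
\end{equation}
Indeed, the edge noise and the degenerate part of the double sum each have variance $O(n^2)$, and $\vol/n^2=D+O_P(n^{-1/2})$. In particular $\hat\pi(h)=\pi(h)+O_P(n^{-1/2})$.

The sampled $\phi_j$ are thus asymptotically orthonormal approximate eigenvectors. Every neighborhood of $\lambda_j$ therefore contains at least as many eigenvalues of $\hat A$ as the multiplicity of $\lambda_j$, with probability $1-o(1)$. Uniform concentration of degrees and the law of large numbers for weighted four-cycles give $\mathrm{tr}\,\hat A^4\to\sum_j\lambda_j^4$. So no further eigenvalues stay away from zero. This proves the first assertion.

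Let $\Pi_j$ be the spectral projection of $\hat A$ for a small fixed interval around $\lambda_j$, and put $e_j=\Pi_j\phi_j-\phi_j$. By~\eqref{eq:approx}, $\|e_j\|=O_P(n^{-1/2})$. For $\lambda_j=\lambda_k$ we have $\langle\Pi_j\phi_j,\Pi_j\phi_k\rangle=\hat\pi(\phi_j\phi_k)+O_P(1/n)$. Orthonormalize the vectors $\Pi_j\phi_j$ by the inverse square root of their Gram matrix. This yields, in norm,
\begin{equation}\label{eq:basis}
\hat\phi_j=\phi_j+e_j-\tfrac12\sum_{k:\lambda_k=\lambda_j}\big(\hat\pi(\phi_j\phi_k)-\delta_{jk}\big)\phi_k+O_P(1/n).
\end{equation}
Part (i) follows from~\eqref{eq:approx}. Part (ii) follows from $\|\hat\phi_j-\phi_j\|\to0$ and exchangeability of the vertices. Also $\|\hat\phi_j\|_\infty=O(1)$, because $\hat A$ has a bounded inverse on the range of $\Pi_j$ and maps $L^2$ boundedly into $L^\infty$.

For (iii), subtract a constant so that $\nu(F)=0$. Taylor's formula gives
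\[
\hat\nu(F)=\hat\pi(F(\Phi))+\sum_j\langle\partial_jF(\Phi),\hat\phi_j-\phi_j\rangle+O_P(1/n).
\]
Write $\partial_jF(\Phi)=(\lambda_j-P)h_j+v_j$ with $v_j\in\ker(\lambda_j-P)$. Both $\|(I-\Pi_j)v_j\|$ and $\|\Pi_jh_j\|$ are $O_P(n^{-1/2})$; the second bound uses the orthogonality of $h_j$ to $\ker(\lambda_j-P)$ in $L^2(\pi)$. By~\eqref{eq:approx} and self-adjointness,
\begin{align*}
\langle\partial_jF(\Phi),e_j\rangle
&=\langle(\lambda_j-\hat A)h_j,e_j\rangle+O_P(1/n)\\
&=\langle(I-\Pi_j)h_j,(\hat A-\lambda_j)\phi_j\rangle+O_P(1/n)\\
&=\langle h_j,(\hat A-\lambda_j)\phi_j\rangle+O_P(1/n).
\end{align*}
Apply~\eqref{eq:ustat} to $k(x,y)=F(\Phi(x))+\sum_jh_j(x)(\phi_j(y)-\lambda_j\phi_j(x))$. Together with~\eqref{eq:basis}, this gives
\[
\hat\nu(F)=\frac1n\sum_i(f\,\I F)(x_i)-\frac12\sum_{\lambda_j=\lambda_k}\big(\hat\pi(\phi_j\phi_k)-\delta_{jk}\big)\nu(z_k\partial_jF)+O_P(1/n).
\]
The second sum vanishes for neutral $F$, and in general it is linearized by~\eqref{eq:ustat}. The multivariate central limit theorem completes the proof.
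\end{proof}

\subsection{Fluctuations Break the Symmetries}

\begin{lemma}\label{lem:asym}
Fix a band. Let $\mathcal S$ be the set of orthogonal matrices $g\ne I$ with $g_*\nu=\nu$ and $(Jg)^2=I$. Almost surely, for every $g\in\mathcal S$ there is a neutral polynomial $F$ with $\zeta(F-F\circ g)\ne0$.
\end{lemma}

\begin{proof}
Fix $g\in\mathcal S$. If $F$ is neutral, then $F-F\circ g$ is neutral and has mean zero, so the variance formula of Lemma~\ref{lem:clt} applies to it.

The orthogonal involutions $J$ and $Jg$ split $\R^\beta$ into mutually orthogonal invariant lines and planes (Jordan's lemma). On a line, $g=\pm1$. On an irreducible plane, both involutions are reflections and $g$ is a nontrivial rotation. Choose coordinates adapted to this splitting in which $J$ is diagonal. This only changes bases within eigenspaces of $P$, and leaves~\eqref{eq:infl} invariant.

Consider a piece on which $g\ne I$. There $g$ fixes only the origin. Let $\Sigma$ be the support of the projection of $\nu$ to this piece. In Steps 1--4, all functions of $z$ depend only on this piece. We show that
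\begin{equation}\label{eq:rank}
\Sigma\text{ infinite}\ \Longrightarrow\ F\mapsto\I(F-F\circ g)\text{ has infinite rank on smooth functions.}
\end{equation}

\emph{Step 1: isolated points.} Let $z\ne0$ be isolated in $\Sigma$. Take $F=1$ near $z$ and $F=0$ near the rest of $\Sigma$. Then
\begin{equation}\label{eq:atom}
\I(F-F\circ g)=(I+P)\big[(1_{\{z\}}-1_{\{g^{-1}z\}})(\Phi)\big]\ne0 .
\end{equation}
If there are infinitely many isolated points, these functions span an infinite-dimensional space, since $I+P$ is invertible. To prove~\eqref{eq:rank}, we may therefore assume that $\Sigma$ has an accumulation point $z_0\ne0$.

\emph{Step 2: reduction to one variable.} Choose a smooth bump $0\le u_0\le1$ that equals $1$ near $z_0$ and whose support is disjoint from that of $u_0\circ g$. Put $u=u_0-u_0\circ g$.

If $|z|$ takes infinitely many values on $\Sigma$ in every neighborhood of $z_0$, put $\psi(z)=|z|^2$. Otherwise the piece is a plane, and after shrinking the bump we have $|z|=|z_0|$ on $\Sigma\cap\mathrm{supp}\,u$. In that case let $\psi$ be a smooth function equal to the signed angle from $z_0$ near $\mathrm{supp}\,u_0$, and to the signed angle from $g^{-1}z_0$ near $\mathrm{supp}(u_0\circ g)$. In both cases $\psi$ takes infinitely many values on $\Sigma\cap\mathrm{int}\{u_0=1\}$. Moreover, for smooth $\chi$, the function $F=u_0\chi(\psi)$ satisfies $F-F\circ g=u\chi(\psi)$.

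Regard $u$ and $\psi$ also as functions on $[0,1]$, through $\Phi$. Substituting~\eqref{eq:res} into~\eqref{eq:infl} gives
\[
L\chi:=\I(u\chi(\psi))=u\chi(\psi)+K_0[\chi(\psi)]+K_1[u\chi'(\psi)],
\]
where $K_0,K_1$ are integral operators with bounded kernels relative to $\pi$, and
\begin{gather*}
K_1(x,y)=q(x,y)\,\kappa(\Phi(x),\Phi(y))+\langle\mathbf a(x),\mathbf b(y)\rangle,\\
\kappa(z,z')=\sum_j(z_j/\lambda_j-z'_j)\,\partial_j\psi(z').
\end{gather*}
Here $\mathbf a,\mathbf b$ are bounded functions with values in $\bigoplus_jL^2(\pi)$, given by
\[
\mathbf a_j(x)=(\phi_j(x)-\lambda_j\phi_j)\,q(x,\cdot),\qquad
\mathbf b_j(y)=\partial_j\psi(\Phi(y))\,T_jq(\cdot,y).
\]
For $\psi=|z|^2$ we have $\kappa=2\sum_jz_jz_j'/\lambda_j-2\psi(z')$. For the angle, label the two coordinates so that their eigenvalues are $\theta$ and $-\theta$. Then $\kappa=-(z_1z_2'+z_2z_1')/(\theta|z_0|^2)$ on $\Sigma\cap\mathrm{supp}\,u$. In both cases
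\begin{equation}\label{eq:sym}
|\kappa(z,z')-\kappa(z',z)|\le2|\psi(z)-\psi(z')|\qquad(z,z'\in\Sigma\cap\mathrm{supp}\,u).
\end{equation}
It remains to show that $L$ has infinite rank. Let $\mu=\psi_*(|u|\pi)$.

\emph{Step 3: $\mu$ is singular with respect to Lebesgue measure.} Then $\mu$ has derivative zero almost everywhere. Choose disjoint closed intervals $E_1,E_2,\dots$ whose endpoints have this property and which satisfy $\pi(u=1,\ \psi\in E_i)>0$. Approximate $1_{E_i}$ by smooth functions $\chi_r$ that equal $1$ on $E_i$, vanish outside its $r$-neighborhood, and have derivative $O(1/r)$. Then $\int|\chi_r'|\,d\mu\to0$. So the $L^2$ closure of the range of $L$ contains
\[
u1_{E_i}(\psi)+K_0[1_{E_i}(\psi)] .
\]
The first terms have disjoint supports and $L^\infty$ norm one. The second terms tend to zero uniformly, because $\pi(\psi\in E_i)\to0$. A finite-dimensional normed space contains no bounded, infinite, uniformly separated set. Hence $L$ has infinite rank.

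\emph{Step 4: $\mu$ is not singular.} Let $v$ be a bounded function with scalar or separable Hilbert space values. By Lebesgue differentiation, for almost every $t_0$ there is a value $\dot v$ such that
\[
r^{-1}\int\xi\big((\psi-t_0)/r\big)\,v\,d\pi\longrightarrow\dot v\int\xi\qquad(r\to0)
\]
for all continuous compactly supported $\xi$. Choose $t_0$ so that this holds for $v=1$, $v=u\mathbf a$ and $v=u^2$, and so that the value $c_0$ of $\dot v$ for $v=u^2$ is positive. This is possible because $\mu$ is not singular.

For $\chi,\eta\in C_c^\infty(\R)$ put $\chi_r(t)=\chi((t-t_0)/r)$, define $\eta_r$ likewise, and consider
\[
\mathcal B_r(\chi,\eta)=\langle u\eta_r'(\psi),L\chi_r\rangle_\pi-\langle u\chi_r'(\psi),L\eta_r\rangle_\pi .
\]
The $L^1(\pi)$ norms of $\chi_r(\psi)$ and $\chi_r'(\psi)$ are $O(r)$ and $O(1)$, respectively, and likewise for $\eta$. Thus $K_0$ contributes $O(r)$. By~\eqref{eq:sym} and the symmetry of $q$, the kernel $q\kappa$ also contributes $O(r)$. The kernel $\langle\mathbf a,\mathbf b\rangle$ contributes $o(1)$, because $\int\chi'=\int\eta'=0$. Therefore
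\[
\mathcal B_r(\chi,\eta)\longrightarrow2c_0\int\eta'\chi .
\]
The limiting form has infinite rank. Each $\mathcal B_r$ has rank at most twice that of $L$, and a finite rank bound is preserved under pointwise limits. This proves~\eqref{eq:rank}.

\emph{Step 5: all $g$ at once.} Let $\mathcal S_0$ consist of those $g\in\mathcal S$ for which $\Sigma$ is finite on every piece moved by $g$. Let $V$ be the subspace of vectors $v$ for which $\langle v,z\rangle$ takes finitely many values on $\mathrm{supp}\,\nu$. Each $g\in\mathcal S_0$ is the identity on $V^\perp$ and permutes the finite support of the projection of $\nu$ to $V$. That support spans $V$, since $\nu(zz^T)=I$. So $\mathcal S_0$ is finite.

For $g\in\mathcal S_0$, the function $F$ in~\eqref{eq:atom} can be replaced by a polynomial with the same values and zero gradient on $\Sigma$. This polynomial is neutral, and $\zeta(F-F\circ g)$ has positive variance. It is thus nonzero almost surely.

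Now let $g_0\in\mathcal S\setminus\mathcal S_0$. The map $\I$ is continuous in the $C^1$ norm on a ball containing $\mathrm{supp}\,\nu$. Polynomials are dense in that norm, and the neutral ones have finite codimension. By~\eqref{eq:rank}, there are neutral polynomials $F_1,\dots,F_m$, with $m=|\beta|^2+1$, such that the Gaussian vector
\[
Z(g)=\big(\zeta(F_i-F_i\circ g)\big)_{i\le m}
\]
is nondegenerate at $g_0$. On a small ball of matrices around $g_0$, its density is uniformly bounded. Since $Z$ is polynomial in $g$, it has an almost surely finite Lipschitz constant on this ball.

Take an $r$-net of the ball with $O(r^{-|\beta|^2})$ points. The probability that $Z$ has a zero in the ball and Lipschitz constant at most $b$ is $O(r^{-|\beta|^2}(br)^m)$. This tends to zero with $r$, for every $b$. So $Z$ almost surely has no zero in the ball. Countably many such balls cover $\mathcal S\setminus\mathcal S_0$.
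\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}(b)}

By part (a), we may assume that the graphons are bipartite-equivalent. By Lemma~\ref{lem:cover}, they have the same $D$, the same bands and the same moduli. Primes will denote objects belonging to $W_1$. Assume $\gamma\le1/2$ and put $\delta=n^{-1/2-\gamma/2}$. The network estimates the statistics of any fixed level within $o(\delta)$, with probability $1-o(1)$.

\emph{Step 1: typical graphs.} For an infinite sequence of independent labels, define
\[
\mathcal W_\beta(a,b)=\theta_\beta\,w_{a,\beta}^TJ_\beta w_{b,\beta}\qquad(a\ne b).
\]
The spectral expansion of $q$ gives $\sum_\beta\mathcal W_\beta(a,b)=W(x_a,x_b)/D$ in $L^2$. Along a deterministic subsequence of partial sums, common to both graphons, the convergence is almost sure. By the strong law of large numbers, the array $\mathcal W$ then determines every $t(Q,W)$. Since the cut distance is positive, the two laws of $\mathcal W$ are carried by disjoint Borel sets.

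For either graphon, call an array $w$ \emph{good} if its $\mathcal W$ lies in the corresponding Borel set and any finitely many of its columns $(w_{a,j})_{a\ge1}$ are linearly independent. The array is almost surely good, since the functions $f\phi_j$ are linearly independent. Call $\zeta$ \emph{good} if it satisfies the conclusion of Lemma~\ref{lem:asym} for every band. We record $\zeta$ by its values on monomials, so that $w$ and $\zeta$ both lie in countable products of copies of $\R$.

Fix $\eta>0$. Choose compact sets of good $w$ and of good $\zeta$, each of probability at least $1-\eta$. By Lemma~\ref{lem:clt} and the portmanteau theorem, $\hat w$ and $\zeta_n$ lie in sufficiently slowly shrinking neighborhoods of these sets with probability at least $1-2\eta-o(1)$. Treat the convergences in probability in that lemma in the same way. We obtain sets $\mathcal E_{b,n}$ of graphs satisfying $\G$, of probability at least $1-3\eta$ under $W_b$ for large $n$, with the following property. Every sequence of graphs from these sets with $n\to\infty$ has a subsequence along which, for suitable bases $\hat\Phi_\beta$,
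\begin{equation}\label{eq:typ}
|\hat\lambda_j|\to|\lambda_j|,\qquad(\log n)(\hat\Lambda_\beta-\theta_\beta J_\beta)\to0,\qquad\hat w\to w,\qquad\zeta_n\to\zeta,
\end{equation}
coordinatewise, with $w$ and $\zeta$ good.

We claim that for some $s$ and all large $n$, any $G\in\mathcal E_{0,n}$ and $G'\in\mathcal E_{1,n}$ differ by more than $\delta$ in a statistic of level $s$. Given the claim, decide $B=0$ when the estimates are within $\delta/2$ of the statistics of some graph in $\mathcal E_{0,n}$. This gives $\limsup P_e\le3\eta$, and the theorem follows because $\eta$ is arbitrary.

Suppose the claim fails. Then there is a deterministic sequence of pairs $G,G'$, with $n\to\infty$, such that both satisfy~\eqref{eq:typ} and their statistics of each fixed level eventually agree within $\delta$. We will show that $\mathcal W_\beta=\mathcal W'_\beta$ for every band. This contradicts the goodness of $w$ and $w'$.

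\emph{Step 2: isolating a band.} Fix a band $\beta$ of modulus $\theta$ and an integer $p\ge2$. Make the following choices in order.
\begin{itemize}
\item Choose $\rho\in(0,\theta^p)$ different from every product of at most $p$ of the moduli, repetitions allowed.
\item Choose $m$ so large that $k=2\lceil(\log n)/m\rceil$ satisfies $\delta\rho^{-2k}=o(n^{-1/2})$.
\item Choose finitely many leading bands, with $M$ indices in total, so that all remaining moduli are below $\min\{\rho,e^{-m}\}$.
\item Choose any $N$ so large that the first $N$ rows and $M$ columns of $w$, and of $w'$, have rank $M$.
\end{itemize}
Implicit constants may depend on these choices and on the sequence.

For bounded $c\in\R^N$, the vector $nc$ has $L^2(\hat\pi)$ norm $O(\sqrt n)$. So for $h\ge k$, the part of $n\hat A^hc$ outside the chosen bands has maximum norm $O(\sqrt n\,e^{-mk})=O(n^{-3/2})$. Its part in a chosen band $\alpha$ has coordinates
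\[
V_\alpha^hc=\hat\Lambda_\alpha^h\sum_{a\le N}c_a\hat w_{a,\alpha},
\]
and all norms below on these bands are uniformly comparable, since normalized eigenvectors there have maximum norm $O(1)$. Thus for $r\le p$, up to $O(\delta)$, the function $h\mapsto S_{h,r}(c)$ is a sum of at most $M^r$ exponentials. Their bases are products of $r$ eigenvalues of $\hat A$. Polynomial interpolation from the grid of vectors $c$ gives
\begin{equation}\label{eq:close}
S_{h,r}(c)-S'_{h,r}(c)=O(\delta)\qquad(k\le h\le k+2M^p),
\end{equation}
uniformly for bounded $c$.

We use an elementary filtering fact. Suppose that a sum of $R$ exponentials, with bases in $[-1,1]$, is $O(\delta)$ at $h,\dots,h+R-1$. If its bases split into two groups at distance bounded away from zero, then the sum over either group is $O(\delta)$ at $h$. To see this, let $p_1,p_2$ be the monic polynomials with the two groups as roots. Their resultant is bounded away from zero. By Cramer's rule, $a_1p_1+a_2p_2=1$ for polynomials $a_i$ with bounded coefficients and $\deg(a_ip_i)<R$. Evaluating $a_2p_2$ at the shift operator extracts the first group.

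Apply this to~\eqref{eq:close} with $r=2$. By orthogonality of eigenvectors, the bases are the squared eigenvalues, which cluster by band. After polarization we obtain, for $h\in\{k,k+1\}$ and every chosen band,
\begin{equation}\label{eq:gram}
(V_\alpha^h)^TV_\alpha^h=(V_\alpha'^h)^TV_\alpha'^h+O(\delta).
\end{equation}
By the choice of $N$, there is a bounded matrix $\Xi:\R^\beta\to\R^N$ with $V_\beta^0\Xi=I$ and $V_\alpha^0\Xi=0$ for the other chosen bands. If $\theta_\alpha>\rho$, then $(V_\alpha'^h)^T$ has a left inverse of norm $O(\rho^{-k})$. Hence~\eqref{eq:gram} gives
\begin{equation}\label{eq:leak}
V_\alpha'^h\Xi=O(\delta\rho^{-k})\qquad(\alpha\ne\beta,\ \theta_\alpha>\rho).
\end{equation}

Now take $c=\Xi v$ in~\eqref{eq:close}, with $|v|\le1$, and use the filtering fact to keep the terms whose bases have modulus above $\rho$. These involve only bands of modulus above $\rho$. They include every term formed entirely from $\beta$, since $\rho<\theta^p$. The other retained terms vanish for $G$, and are $O(\delta\rho^{-k})$ for $G'$ by~\eqref{eq:leak}. Dropping the subscript $\beta$, we get
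\[
\hat\nu\big(\langle\hat\Lambda^hv,z\rangle^r\big)=\hat\nu'\big(\langle V'^h\Xi v,z\rangle^r\big)+O(\delta\rho^{-k}).
\]
Put $U_h=V'^h\Xi\hat\Lambda^{-h}$. Since $\|\hat\Lambda^{-h}\|^r=O(\rho^{-k})$, homogeneity gives
\begin{equation}\label{eq:mom}
\hat\nu\big(\langle v,z\rangle^r\big)=\hat\nu'\big(\langle U_hv,z\rangle^r\big)+o(n^{-1/2})\qquad(r\le p,\ h\in\{k,k+1\}),
\end{equation}
uniformly for bounded $v$.

\emph{Step 3: comparing even and odd times.} The case $r=2$ of~\eqref{eq:mom} says that $U_h^TU_h=I+o(n^{-1/2})$. Multiplying~\eqref{eq:gram} for $\beta$ by $\Xi\hat\Lambda^{-k}$ gives
\[
(V^k)^T=(V'^k)^TU_k+O(\delta\rho^{-k}).
\]
Since $k$ is even, \eqref{eq:typ} gives $\theta^{-k}\hat\Lambda^k\to I$, and likewise for $\hat\Lambda'$. Divide the last display by $\theta^k$. It follows that every limit point $U$ of $U_k$ is orthogonal and satisfies $w'_a=Uw_a$ for $a\le N$. These vectors $w_a$ span $\R^\beta$, so $U$ is unique and does not depend on $p$ or on the other choices. As $N$ may be arbitrarily large,
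\begin{equation}\label{eq:anchor}
w_a'=Uw_a\quad\text{for all }a.
\end{equation}
The identity $U_{k+1}\hat\Lambda=\hat\Lambda'U_k$ gives $U_{k+1}\to J'UJ$.

Choose orthogonal matrices $g_n=(U_k^{-1}U_{k+1})^T+o(n^{-1/2})$. Then
\[
g_n\to g:=JU^TJ'U,\qquad(Jg)^2=I,
\]
and $g$ does not depend on $p$. Powers of linear forms span the polynomials. So the two instances of~\eqref{eq:mom} imply $\hat\nu(F\circ g_n)=\hat\nu(F)+o(n^{-1/2})$ whenever $\deg F\le p$. As $p$ is arbitrary and $\nu$ has compact support, $g_*\nu=\nu$. Furthermore, \eqref{eq:typ} gives
\begin{equation}\label{eq:tangent}
\sqrt n\big(\nu(F\circ g_n)-\nu(F)\big)\longrightarrow\zeta(F-F\circ g)\qquad(\deg F\le p).
\end{equation}

Consider the functionals $F\mapsto\nu(F\circ\tilde g)$, with $\tilde g$ orthogonal, on polynomials of degree at most $p$. They form an orbit of a compact Lie group in a finite-dimensional space, and hence an embedded submanifold. The limit in~\eqref{eq:tangent} is therefore a tangent vector to this orbit at $\nu$. Every such vector has the form $F\mapsto\nu(\nabla F(z)\cdot Xz)$ for a skew-symmetric matrix $X$, and vanishes on neutral polynomials.

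Thus $\zeta(F-F\circ g)=0$ for all neutral $F$. Since $\zeta$ is good, $g=I$, that is, $U^TJ'U=J$. Together with~\eqref{eq:anchor}, this gives $\mathcal W_\beta=\mathcal W_\beta'$, as required. \qed

\subsection{Proof of Theorem~\ref{thm:sbm}}

Let $s$ be constant on the two blocks, with mean zero and variance one. Write $m_j=\int s^j$, and choose the sign of $s$ so that $m_3\ge0$. The members of the family have the form
\[
W(x,y)=D+b\,(s(x)+s(y))+u\,s(x)s(y),
\]
where only $u$ varies. Suppose that $u\ne u'$ give bipartite-equivalent graphons. The path with three edges has density $D^3+2Db^2+b^2u$, so $b=0$. The four-cycle then has density $D^4+u^4$, so $u'=-u$.

Since $s^2=1+m_3s$, we have $m_{j+2}=m_j+m_3m_{j+1}$, and all $m_j$ are nonnegative. Hence $t(K_{3,3},W)$ is a polynomial in $u$ with nonnegative coefficients, in which $u^9$ has coefficient $m_3^6$. Equality at $\pm u$ forces $m_3=0$, that is, $k_1=1/2$. The pair then has the stated form.

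Conversely, for such a pair, swapping the two blocks in the variables on one side of a bipartite graph turns one density into the other. \qed

\section{Conclusions and Future Work}

For norm-constrained GCNs with Lipschitz activations, each pair of uniformly positive graphons at positive cut distance has critical noise exponent $0$ or $-1/2$. Bipartite densities decide which case occurs, and one ReLU architecture attains both exponents.

For bipartite-equivalent pairs we have determined the exponent but not the exact order: we do not know whether $\eps=o(n^{-1/2})$ always suffices. Our proof loses the factor $n^\gamma$ when it suppresses small eigenvalues. It also uses compactness, and so gives neither a rate for $P_e\to0$ nor an efficient test. Other open questions are how the exponents change for narrow networks, whose width cannot support Lemma~\ref{lem:net}, and for sparse graphs.

\end{document}
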